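# Stochastic $H_2/H_\infty$ control for mean-field systems with Poisson jumps: a horizon-free solvability condition of optimal order in the state dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nash-game $H_2/H_\infty$ problem is studied for linear mean-field jump diffusions with $n$ states, deterministic continuous coefficients and $(x,u,v)$-dependent noise. The problem is known to be equivalent to four cross-coupled Riccati equations. We prove that, on every finite horizon, these equations have a unique solution when the attenuation level satisfies $\gamma>C_0\gamma_*n/\log(n+1)$. Here $\gamma_*$ is the optimal level of the pure $H_\infty$ state-feedback problem and $C_0$ is an absolute constant. The explicit condition $\gamma>4(n+1)\gamma_*$ is also sufficient. Deterministic time-varying examples show that the order $n/\log n$ is optimal. For constant coefficients and a positive definite state weight, the factor $C_0n/\log(n+1)$ over the level of any constant stabilizing feedback also yields a stationary solution on the infinite horizon.

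## I. Introduction

This paper concerns the existence of $H_2/H_\infty$ controllers for the mean-field jump system

$$
\begin{aligned}
dx={}&\{Ax+\bar A\mathbb Ex+B_2u+\bar B_2\mathbb Eu+B_1v+\bar B_1\mathbb Ev\}\,dt\\
&+\{Cx+\bar C\mathbb Ex+D_2u+\bar D_2\mathbb Eu+D_1v+\bar D_1\mathbb Ev\}\,dW\\
&+\int_G\{Ex+\bar E\mathbb Ex+F_2u+\bar F_2\mathbb Eu+F_1v+\bar F_1\mathbb Ev\}\,\tilde N_p(d\theta,dt),\\
z={}&(Mx,\,u),\qquad t\in[0,T].
\end{aligned}\tag{1}
$$

The state is $x\in\mathbb R^n$, the control is $u$, the disturbance is $v$ and the output is $z$. The Brownian motion $W$ is independent of the compensated Poisson measure $\tilde N_p$, whose intensity is $\nu$. All coefficients are deterministic and continuous in $t$, the jump coefficients as functions with values in $L^2(\nu)$.

The Nash-game formulation is due to Limebeer, Anderson and Hendel [2]. It was carried over to Itô systems in [3] and to mean-field diffusions with $(x,u,v)$-dependent noise in [4]. For (1), the main theorem of Han, Ji and Zhang [1] says that a linear feedback solution exists exactly when four coupled generalized differential Riccati equations (GDREs) are solvable on $[0,T]$. It does not say when they are solvable. Classical existence criteria for Nash–Riccati equations impose norm or comparison conditions on the data [5], [6]. The recent paper [7], set in Hilbert space, proves solvability on a short terminal interval and for one heat equation, and keeps global solvability as a hypothesis in general.

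An evident necessary condition is $\gamma>\gamma_*$, where $\gamma_*$ is the optimal pure $H_\infty$ level. A Riccati test for it, without jumps, is given in [8]. We determine how far this condition is from being sufficient.

- Theorem 1 proves existence and uniqueness in linear feedback when $\gamma>C_0\gamma_*n/\log(n+1)$ or $\gamma>4(n+1)\gamma_*$. The factors depend neither on the horizon nor on the size or conditioning of the coefficients. The positivity constraints in the GDREs become conclusions.
- Theorem 2 gives a stationary solution on $[0,\infty)$ for stabilizable systems with constant coefficients and $M'M>0$, under the first of these margins. The infinite horizon is listed as a further problem in [1].
- Theorem 3 shows that, on finite horizons, no factor of smaller order than $n/\log n$ works for all systems.

Our first gain estimate is a version of the classical bound by twice the sum of the Hankel singular values [9]. Time-varying and stochastic relatives of that bound appear in [10], [11]. Our proof uses the representation of the geometric mean by parallel sums [12]. To gain the logarithm, we combine it with a Rademacher–Menshov halving argument and a dimension count.

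Section II formulates the problem and collects preliminary lemmas. Section III states the gain estimates, and Section IV proves the existence theorems. Section V constructs the examples, and Section VI concludes. The remaining proofs are in the Appendixes.

## II. Preliminaries

### A. Notations

1. A prime denotes transposition, and $\mathcal X_t=L^2_{\mathcal F_t}(\Omega;\mathbb R^n)$. Inputs are predictable and square integrable. Left limits of $x$ are understood in feedback laws and jump integrands. We write $\|y\|_{[t,s]}^2=\mathbb E\int_t^s|y|^2dr$, and omit the interval when it runs from the initial time to $T$.

2. A *block matrix* is $K=\operatorname{diag}(K^0,K^1)$ with two blocks of equal size. It acts on random vectors by $K\xi=K^0(\xi-\mathbb E\xi)+K^1\mathbb E\xi$. This action respects products and transposes. A *gain* is a deterministic continuous block matrix function.

3. Put $m=2n$, and let $\mathbb D$ be the space of symmetric $m\times m$ block matrices. For a symmetric block matrix $S$, set $S[\xi]=\mathbb E\langle\xi,S\xi\rangle$ and $\check S=\operatorname{diag}(S^0,S^0)$. When $t>0$, inequalities between these forms on $\mathcal X_t$ are equivalent to matrix inequalities.

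4. Put $\mathbf A=\operatorname{diag}(A,A+\bar A)$, and define $\mathbf B_i,\mathbf C,\mathbf D_i,\mathbf E,\mathbf F_i$ likewise. Let $\mathbf M=\operatorname{diag}(M,M)$.

### B. Problem Formulation

For an initial pair $(t,\xi)$ with $\xi\in\mathcal X_t$, the costs are $J_1=\gamma^2\|v\|^2-\|z\|^2$ and $J_2=\|z\|^2$. For a gain $K$, let $\mathcal L_K$ be the map $v\mapsto z$ when $u=Kx$ and $x(0)=0$. Define

$$
\gamma_*=\inf_K\|\mathcal L_K\|,\qquad J_0(t,\xi)=\inf\{J_2:\ v=0\}.
$$

**Definition 1.** A pair of gains $(K_1,K_2)$ *solves the $H_2/H_\infty$ problem at level $\gamma$* if $\|\mathcal L_{K_2}\|<\gamma$ and, for every initial pair:

1. $v^*=K_1x$ minimizes $J_1$ when the feedback $u=K_2x$ is in force;
2. $u^*=K_2x$ minimizes $J_2$ when the feedback $v=K_1x$ is in force.

In [1] only the initial time $0$ is considered, so a solution in our sense is also one in that sense.

Let $A_K=\mathbf A+\mathbf B_2K_2+\mathbf B_1K_1$, and define $C_K$ and $E_K$ in the same way. For $S\in\mathbb D$ put

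$$
\begin{aligned}
\mathcal T(S)&=SA_K+A_K'S+C_K'\check SC_K+\textstyle\int_GE_K'\check SE_K\,d\nu,\\
\mathcal G_i(S)&=\mathbf B_i'S+\mathbf D_i'\check SC_K+\textstyle\int_G\mathbf F_i'\check SE_K\,d\nu,\\
\Pi_{ij}(S)&=\mathbf D_i'\check S\mathbf D_j+\textstyle\int_G\mathbf F_i'\check S\mathbf F_j\,d\nu .
\end{aligned}
$$

The GDREs for $\mathbb D$-valued functions $X,Y$ and gains $K_1,K_2$ are

$$
\begin{aligned}
&\dot X+\mathcal T(X)+\mathbf M'\mathbf M+K_2'K_2-\gamma^2K_1'K_1=0,&&X(T)=0,\\
&\dot Y+\mathcal T(Y)+\mathbf M'\mathbf M+K_2'K_2=0,&&Y(T)=0,
\end{aligned}\tag{2}
$$

$$
\gamma^2K_1=\mathcal G_1(X),\qquad K_2=-\mathcal G_2(Y),\tag{3}
$$

$$
\Sigma_1:=\gamma^2I-\Pi_{11}(X)>0,\qquad \Sigma_2:=I+\Pi_{22}(Y)>0.\tag{4}
$$

**Remark 1.** With $X=-\operatorname{diag}(P_1,Q_1)$ and $Y=\operatorname{diag}(P_2,Q_2)$, these are equations (20)–(23) of [1] with misprints corrected. In particular, the control weight in the equation for $Q_1$ must be $(K_2+\tilde K_2)'(K_2+\tilde K_2)$ in the notation used there.

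### C. Three Useful Lemmas

The first lemma is essentially [1, Theorem 1].

**Lemma 1.** A pair of gains solves the problem if and only if it comes from a solution of (2)–(4) on $[0,T]$. If (2)–(4) hold on $[t,T]$, then trajectories from $(t,\xi)$ satisfy

$$
J_2=Y(t)[\xi]+\|\Sigma_2^{1/2}(u-K_2x)\|^2\quad\text{when }v=K_1x,\tag{5}
$$

$$
J_1=-X(t)[\xi]+\|\Sigma_1^{1/2}(v-K_1x)\|^2\quad\text{when }u=K_2x.\tag{6}
$$

With both feedbacks, $\gamma^2\|v\|^2=H(t)[\xi]$, where $H:=Y-X$. Moreover $0\le J_0\le X\le Y$ as functions of $\xi$.

**Lemma 2.** Let $\gamma=1$, $0\le X\le\frac32Y$ and $\Pi_{11}(Y)\le I/4$. Then (4) holds, and (3) is a nonsingular linear system for the block matrices $K_1,K_2$.

**Lemma 3.** Consider a finite recursion $x_{i+1}=\Phi_ix_i+\beta_i$ in real Hilbert spaces, with linear $\Phi_i$ and linear Hilbert-valued outputs $L_ix_i$. Let $V_i\ge0$ be self-adjoint operators with finite spectrum and norm at most $h$, each with distinct eigenvalues summing to at most $\mu>0$. Suppose that, for all $a$ and all $\lambda\in\mathbb R$,

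$$
|V_{i+1}\Phi_ia|^2+|L_ia|^2\le|V_ia|^2,\qquad|\Phi_ia+\lambda\beta_i|^2\le|a|^2+\lambda^2\omega_i^2.\tag{7}
$$

Then

$$
\langle V_{i+1}x_{i+1},x_{i+1}\rangle+\frac{|L_ix_i|^2}{2\mu}\le\langle V_ix_i,x_i\rangle+(2\mu+h)\omega_i^2.\tag{8}
$$

In particular, $x_0=0$ implies $\sum|L_ix_i|^2\le(2\mu+h)^2\sum\omega_i^2$.

## III. Gain Estimates for Mean-Field Jump Systems

Consider a system of the form (1) on $[a,b]$, $a>0$, with a single input $w$ and output $Lx$, where $L$ is a gain. Let $N(t,s)$ be the norm of $w\mapsto Lx$ on $[t,s]$ when $x(t)=0$. Define the Gramian $H_{t,s}$ by

$$
H_{t,s}[\xi]=\|Lx\|_{[t,s]}^2\qquad(x(t)=\xi,\ w=0).
$$

It solves a linear Lyapunov equation and belongs to $\mathbb D$. A *storage function* is a continuous $Y:[a,b]\to\mathbb D$ with $Y\ge0$ such that all trajectories satisfy

$$
Y(s)[x(s)]\le Y(t)[x(t)]+\|w\|_{[t,s]}^2 .
$$

The number $N(t,s)$ increases with the interval. By the standard second-moment estimate, it is continuous in $s$ and is $O(\sqrt{s-t})$. If $t\le r\le s$ and $H_{r,s}\le h^2Y(r)$, splitting the operator into its block diagonal and off-diagonal parts gives

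$$
N(t,s)\le\max\{N(t,r),N(r,s)\}+h.\tag{9}
$$

In the next two lemmas, $Y$ is a storage function.

**Lemma 4.** If $H_{t,b}\le Y(t)$ for all $t$, then $N(a,b)\le2m+1$. There is also a continuous positive definite $\tilde Y:[a,b]\to\mathbb D$ with $\tilde Y\ge Y/4$ and

$$
\tilde Y(s)[x(s)]+(4m)^{-2}\|Lx\|_{[t,s]}^2\le\tilde Y(t)[x(t)]+\|w\|_{[t,s]}^2.\tag{10}
$$

The next lemma is the main tool. Under its hypothesis, each eightfold increase of $N$ requires on the order of $1/\eta$ further state dimensions.

**Lemma 5.** There is an absolute constant $c_0>0$ with the following property. Let $0<\eta\le c_0$ and $m\le c_0\eta^{-1}\log(1/\eta)$. Suppose that

$$
H_{t,s}\le\eta^2\bigl(1+N(t,s)\bigr)^2\,Y(t)\tag{11}
$$

on every subinterval with $N(t,s)\le\eta^{-1/4}$. Then $N(a,b)<\eta^{-1/4}$.

## IV. Stochastic $H_2/H_\infty$ Control

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $T<\infty$, and suppose that

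$$
\text{(a)}\ \ \gamma>4(n+1)\gamma_*\qquad\text{or}\qquad\text{(b)}\ \ \gamma>C_0\frac{n}{\log(n+1)}\,\gamma_* .
$$

Then the GDREs (2)–(4) have a unique solution on $[0,T]$, and the problem of Definition 1 has exactly one solution. Under (b), $J_0\le J_2(u^*,v^*)\le2J_0$ for every initial pair.

By rescaling $v$ we assume $\gamma=1$ in the proofs. Let $K_0$ be a gain with $\|\mathcal L_{K_0}\|\le\varepsilon$. If $x(t)=0$ and $u=K_0x$ on $[t,s]$, extending $v$ by zero gives

$$
\|z\|_{[t,s]}^2+J_0(s,x(s))\le\varepsilon^2\|v\|_{[t,s]}^2.\tag{12}
$$

For $s>0$, take $v$ equal on $(t,s]$ to a fixed square-integrable $\mathcal F_{s/2}$-measurable vector $v_0$. As $t\uparrow s$, Itô's formula gives $S[x(s)]=(s-t)\Pi_{11}(S)[v_0]+o(s-t)$ for $S\in\mathbb D$. Hence

$$
S\le\kappa J_0(s,\cdot)\quad\Longrightarrow\quad\Pi_{11}(S)\le\kappa\varepsilon^2I\ \text{ at time }s.\tag{13}
$$

Suppose the GDREs hold on $[a,T]$ with $a>0$. We apply Section III to the system

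$$
u=K_2x+\Sigma_2^{-1/2}w,\qquad v=K_1x,\qquad L=K_1 .
$$

Thus $N$ measures how strongly the disturbance reacts when the controller deviates. By Lemma 1, $Y$ is a storage function and $H_{t,T}=H(t)\le Y(t)$.

**Lemma 6.** Let $a\le t\le s\le T$.

(i) If $\varepsilon(1+N(t,T))<1$, then $Y(t)\le\bigl(1-\varepsilon(1+N(t,T))\bigr)^{-2}J_0(t,\cdot)$.

(ii) If $Y(s)\le4J_0(s,\cdot)$, $H(s)\le\varepsilon Y(s)$ and $\varepsilon(1+N(t,s))\le1/4$, then (11) holds on $[t,s]$ with $\eta=10\varepsilon$.

*Proof.* (i) Write $N=N(t,T)$. Let $x_0$ be any trajectory from $(t,\xi)$ with zero disturbance, and let $z_0$ be its output. Let $y$ start from zero, with control $K_0y$ and disturbance $v=K_1(x_0+y)$. Then $x=x_0+y$ is a trajectory with $v=K_1x$. By superposition and (5),

$$
\|v\|\le H(t)[\xi]^{1/2}+N\|w\|\le(1+N)\|z\|.
$$

Therefore $\|z\|\le\|z_0\|+\varepsilon(1+N)\|z\|$. Since $Y(t)[\xi]\le\|z\|^2$, minimizing over $x_0$ proves (i).

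(ii) Write $N=N(t,s)$. Let $v^*,z^*$ belong to the trajectory from $(t,\xi)$ with both feedbacks, and put $\alpha=\|v^*\|_{[t,s]}$. Then $\alpha^2=H_{t,s}[\xi]$ and $\|z^*\|^2=Y(t)[\xi]$.

Define two trajectories $x_1,x_2$ starting from zero at time $t$. Both use the feedbacks $K_1,K_2$ after time $s$. On $[t,s]$ they use

$$
u_2=K_2x_2,\quad v_2=v^*;\qquad u_1=K_0(x_1+x_2)-u_2,\quad v_1=K_1x_1 .
$$

By (6),

$$
\|z_2\|^2\le\|v_2\|^2=\alpha^2+H(s)[x_2(s)]\le\alpha^2+\varepsilon\|z_2\|^2,
$$

so $\|z_2\|\le2\alpha$. Put $\zeta=z_1+z_2$. By (5), $\|v_1\|_{[t,s]}\le N\|z_1\|\le N(\|\zeta\|+2\alpha)$. The sum $x_1+x_2$ uses the feedback $K_0$ on $[t,s]$, so (12) gives

$$
\|\zeta\|^2=\|\zeta\|_{[t,s]}^2+Y(s)[x_1(s)+x_2(s)]\le4\varepsilon^2\bigl(\alpha+N(\|\zeta\|+2\alpha)\bigr)^2 .
$$

Hence $\|\zeta\|\le8\varepsilon(1+N)\alpha$.

Polarizing (5) and (6) gives $\langle z^*,z_1\rangle=0$ and $\langle z^*,z_2\rangle=\langle v^*,v_2\rangle$. Consequently

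$$
\alpha^2=\langle z^*,\zeta\rangle-\langle v^*,v_2\rangle_{[s,T]}\le\|z^*\|\bigl(\|\zeta\|+\varepsilon\|z_2\|\bigr)\le10\varepsilon(1+N)\,\alpha\|z^*\|.\qquad\blacksquare
$$

*Proof of Theorem 1.* Take $\varepsilon=1/(4n+4)$ in case (a) and $\varepsilon=\log(n+1)/(C_0n)$ in case (b). Since $\gamma_*<\varepsilon$, a gain $K_0$ as above exists.

Consider the open set of $(t,X,Y)$ where (3) is nonsingular and (4) holds. There (2) is an ordinary differential equation, locally Lipschitz in $(X,Y)$. The set contains $(T,0,0)$. Take the maximal solution, and fix $a>0$ in its interval of existence.

*Case (a).* Lemma 4 gives $N(a,T)\le4n+1$. Lemma 6(i) then gives $Y\le(2\varepsilon)^{-2}J_0$ on $[a,T]$.

*Case (b).* Put $\eta=10\varepsilon$. If $C_0\ge20$, then $\eta\le10/C_0$ and $1/\eta\ge\sqrt{n+1}$, so $\eta^{-1}\log(1/\eta)\ge C_0n/20$. We can therefore fix an absolute $C_0$ such that $\eta$ and $m$ meet the requirements of Lemma 5 and

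$$
\varepsilon(2+\eta^{-1/4})\le\tfrac14,\qquad\eta^2(2+\eta^{-1/4})^2<\varepsilon.\tag{14}
$$

Choose $\Delta>0$ such that $N\le1$ on subintervals of $[a,T]$ of length at most $\Delta$. Suppose $N(r,T)\le\eta^{-1/4}$, which holds for $r=T$, and put $r'=\max\{a,r-\Delta\}$. By (9) with $h=1$, we have $N(r',T)\le1+\eta^{-1/4}$.

For $s\in[r',T]$, Lemma 6(i) and (14) give $Y(s)\le2J_0(s,\cdot)$. Lemma 6(ii) applies on $[s,T]$ because $Y(T)=H(T)=0$, and with (14) it gives $H(s)\le\varepsilon Y(s)$. Thus Lemma 6(ii) applies on every subinterval of $[r',T]$, and Lemma 5 yields $N(r',T)<\eta^{-1/4}$. Finitely many such steps reach $a$. Hence $Y\le2J_0$ on $[a,T]$.

*Continuation.* In both cases $0\le X\le Y\le(2\varepsilon)^{-2}J_0$, and (13) gives $\Pi_{11}(Y)\le I/4$. These bounds do not depend on $a$, and $J_0(t,\xi)$ is at most a fixed multiple of $\mathbb E|\xi|^2$. By Lemma 2, the solution stays in a compact subset of the open set, so it extends to $[0,T]$.

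Since (3) is nonsingular along this solution, any other solution coincides with it by local uniqueness. Lemma 1 gives the remaining assertions. $\blacksquare$

No constant above depends on $T$, which lets us treat the infinite horizon. A feedback is called *stabilizing* if $\mathbb E|x|^2$ decays exponentially from every initial pair when any remaining input is zero.

**Theorem 2.** Let the coefficients be constant, with $M'M>0$. Suppose that $u=K_0x$ is a constant stabilizing feedback and

$$
\gamma>C_0\frac{n}{\log(n+1)}\,\|\mathcal L_{K_0}\|_{[0,\infty)} .
$$

Then (2)–(4), without the terminal conditions, have a constant solution with $0<X\le Y$. Its gains satisfy Definition 1 with $T=\infty$. Both $u=K_2x$ and the pair $u=K_2x$, $v=K_1x$ are stabilizing.

*Proof.* Keep $\gamma=1$, $\varepsilon$ and $\eta$ from case (b). Multiply $\mathbf B_1,\mathbf D_1,\mathbf F_1$ by a parameter $\rho\in[0,1]$. This preserves $\|\mathcal L_{K_0}\|\le\varepsilon$.

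Consider any constant solution with $X,Y>0$. Since $M'M>0$, the form $Y$ is a strict Lyapunov function for the pair of feedbacks. The differential form of (6) shows that $X$ is one for $u=K_2x$, $v=0$. Thus (5) and (6) hold with $T=\infty$ for all square-integrable trajectories, while other trajectories have $J_2=\infty$. As in Lemma 1, the gains solve the problem and $J_0\le X\le Y$. It remains to find such a solution for $\rho=1$.

For $\rho=0$, the finite-horizon solutions $X=Y$ increase with the horizon and are bounded by the cost of $K_0$. Their limit is a constant solution $Y_0>0$, and (5) shows $J_0=Y_0$. Define the bounded open set

$$
\mathcal O=\{(Y,H)\in\mathbb D^2:\ Y_0/2<Y<4Y_0,\ \ -\varepsilon Y<H<\varepsilon Y\},
$$

and put $X=Y-H$. By (13) and Lemma 2, (4) holds on $\overline{\mathcal O}$ and (3) determines the gains there. The map

$$
\Psi_\rho(Y,H)=\bigl(\mathcal T(Y)+\mathbf M'\mathbf M+K_2'K_2,\ \ \mathcal T(H)+K_1'K_1\bigr)
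$$

is therefore continuous on $[0,1]\times\overline{\mathcal O}$. Its zeros are constant solutions.

Take a zero in $\overline{\mathcal O}$. The proof of Lemma 6(ii) is unchanged, because its trajectories use both feedbacks after time $s$. Lemma 5 gives $N\le\eta^{-1/4}$ on all intervals. Then (11) and (14) give $0\le H<\varepsilon Y$.

Lemma 6(i) also applies, once we know that its trajectory is square integrable whenever $z_0$ is. To check this, switch $w$ off after a time $s$. From $Y\le4Y_0$, the triangle inequality and (12),

$$
\|z\|\le2\bigl(\|z\|_{[t,s]}^2+Y_0[x(s)]\bigr)^{1/2}\le2\|z_0\|+2\varepsilon(1+N)\|z\|.
$$

So $\|z\|\le4\|z_0\|$ uniformly in $s$, as required. It follows that $Y_0\le Y\le2Y_0$. Hence $\Psi_\rho$ has no zero on $\partial\mathcal O$.

For $\rho=0$ we have $K_1=0$, and the only zero is $(Y_0,0)$. By (3), the derivative of $\Psi_0$ there is $\operatorname{diag}(\mathcal T,\mathcal T)$, which is invertible by stability. The Brouwer degree is thus $\pm1$ for every $\rho$, and $\Psi_1$ has a zero. $\blacksquare$

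## V. Sharpness Examples

**Theorem 3.** There are absolute constants $c>0$ and $n_0$ such that the following holds for every $n\ge n_0$. Some finite-horizon system (1) with $n$ states has no $H_2/H_\infty$ solution at some positive level $\gamma\ge c\gamma_*n/\log n$. The system has continuous time-varying coefficients, two controls, one disturbance, and no noise or mean-field terms. The conclusion persists if Definition 1 is imposed only for $t=0$ and deterministic initial states.

We take $\gamma=1$, use ordinary matrices, and measure time backwards from $T$. For $p,q\in\mathbb R^2$ put

$$
\Theta_Y=\operatorname{diag}(1,1,0),\quad\Theta_X=\operatorname{diag}(1,1,-1),\quad U_Y=\binom{I}{p'},\quad U_X=\binom q1 .
$$

Given constant $A$ and $B=[B_2\ B_1]$, let $\mathcal R(p,q)$ denote the following equations for $S\in\{X,Y\}$:

$$
\dot S=(A+BK)'S+S(A+BK)+K'\Theta_SK,\qquad U_S'(\Theta_SK+B'S)=0,\qquad S(0)=I .
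$$

The constraints say that $K=\binom{K_2}{K_1}$ with

$$
K_2=-(B_2+B_1p')'Y,\qquad K_1=q'K_2+(B_2q+B_1)'X .
$$

Thus $\mathcal R(0,0)$ consists of the GDREs with $M=0$, started from $I$. We shall change $(p,q)$ by adding fast states, one at a time.

For $y\in\mathbb R^2$ write $y_0=\sqrt{1+|y|^2}$ and $q=y/y_0$. A *move* with unit direction $f$ and size $\rho>0$ sends $(p,y)$ to

$$
p^+=p+2\sigma f,\qquad y^+=y+\bigl((\cosh\rho-1)f'y+y_0\sinh\rho\bigr)f,\qquad\sigma=\tanh(\rho/2).
$$

Equivalently, $y$ follows $dy/d\rho=y_0f$. Associate with the move $k=\binom f{-\sigma}$, $b=\binom{b_2}{b_1}$ and $a$, where

$$
b_1=-\frac{\sigma(1+\sigma q'f)}{(1-\sigma^2)(1-p'q)},\qquad b_2=-f-b_1p,\qquad a=-\tfrac12-b'k.\tag{15}
$$

The move is *$\varepsilon$-admissible* if

$$
|q|\le\tfrac12,\qquad p'q<1,\qquad|b_1|\le\varepsilon,\qquad\sigma+|b_1|(1+|p|)\le\delta_0 .
$$

Here $\delta_0\le0.1$ is a small absolute constant, fixed in the proof of Lemma 7. For such a move, $|a-\frac12|\le0.1$ and $0.9\le|b_2|\le1.1$.

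**Lemma 7.** Take an admissible move, and suppose that $\mathcal R(p^+,q^+)$ with data $(A,B)$ is solvable on $[0,r_0]$. Put $O=\operatorname{diag}(I-2ff',1)$. For all large $\lambda$, the system $\mathcal R(p,q)$ with data

$$
\begin{pmatrix}\lambda a&0\\0&A\end{pmatrix},\qquad\binom{\sqrt\lambda\,b'}{BO}
$$

is solvable on $[0,r_0]$. As $\lambda\to\infty$, its lower right blocks converge uniformly to the given solution.

**Lemma 8.** For $0<\varepsilon\le1/2$, some sequence of $O(\varepsilon^{-1}\log(1/\varepsilon))$ $\varepsilon$-admissible moves leads from $(0,0)$ to a pair with $|p|\ge2/\varepsilon$ and $|q|\le1/2$.

*Proof of Theorem 3.* Let $(p,q)$ be the final pair in Lemma 8. For the scalar data $A=0$, $B_2=0$, $B_1=\varepsilon$, the system $\mathcal R(p,q)$ reads

$$
\dot X=\varepsilon^2\bigl(X^2+(|p|^2-(p'q)^2)Y^2\bigr),\qquad\dot Y=\varepsilon^2\bigl(2XY+(|p|^2-2p'q)Y^2\bigr).
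$$

The difference $Y-X$ solves a linear equation with source $K_1^2$, so $Y\ge X\ge1$. Hence $\dot X\ge3Y^2\ge3X^2$, and $\dot Y$ is at most a constant times $\dot X$. So $X$ tends to infinity by time $1/3$. Fix $r_0<1/3$ with $X(r_0)>\varepsilon^{-2}$.

Apply Lemma 7 to the moves in reverse order. This gives data $(A,B)$ of dimension $n=O(\varepsilon^{-1}\log(1/\varepsilon))$ for which $\mathcal R(0,0)$ is solvable on $[0,r_0]$ and $X_{nn}(r_0)>\varepsilon^{-2}$. The successive ratios of the scales $\lambda_1>\dots>\lambda_{n-1}>\lambda_n:=1$ may be taken as large as we wish.

Build the system from three stages, in backward time:

1. length $1$, with $M=I$ and all other coefficients zero;
2. length $r_0$, with the data $(A,B)$ and $M=0$;
3. length $1$, with $B_1=\varepsilon e_n$ and all other coefficients zero.

After the first stage, $X=Y=I$. In the third, $\dot X_{nn}=\varepsilon^2X_{nn}^2$ with initial value above $\varepsilon^{-2}$. So the GDREs blow up before that stage ends.

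Next we show $\gamma_*\le2\varepsilon$. Put $Q=B_2B_2'-(2\varepsilon)^{-2}B_1B_1'$. By completion of squares with $u=-B_2'Zx$, it suffices to solve

$$
\dot Z=A'Z+ZA+M'M-ZQZ,\qquad Z(0)=0,
$$

through all three stages. After the first stage, $Z=I$. From then on $\Xi=Z^{-1}$ obeys the linear equation $\dot\Xi=-A\Xi-\Xi A'+Q$. Since $A$ is diagonal, this can be solved entry by entry. Admissibility gives

$$
\Xi_{jj}\ge\frac{0.81-0.25}{1.2}>\frac13\quad(j<n),\qquad\Xi_{nn}\ge\frac23,\qquad|\Xi_{jk}|\le4\sqrt{\lambda_k/\lambda_j}\quad(j<k).
$$

For well-separated scales, $\Xi$ stays positive definite. Thus $Z$ exists and $\gamma_*\le2\varepsilon$.

To make the coefficients continuous, choose on each stage a continuous $\phi\ge0$ with mean one that vanishes at the endpoints. Multiply $A$ by $\phi$, and $B_1,B_2,M$ by $\sqrt\phi$. This only changes the time variable in all the Riccati equations.

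Lemma 1 now excludes a solution. Its first-variation argument also works with $t=0$ and deterministic initial states alone, because the noise-free closed-loop flow is invertible. In that case it yields the GDREs for the mean blocks, which blow up.

Finally, given a large $n$, take $\varepsilon$ to be a sufficiently large absolute multiple of $(\log n)/n$, and add inert states to reach dimension $n$. $\blacksquare$

## VI. Conclusion

Let $\Gamma(n)$ be the smallest factor such that $\gamma>\Gamma(n)\gamma_*$ guarantees a linear feedback $H_2/H_\infty$ solution for every finite-horizon system (1) with $n$ states. Theorems 1 and 3 show that $\Gamma(n)$ has exact order $n/\log n$, and that $\Gamma(n)\le4(n+1)$. Under the assumptions of Theorem 2, a factor of the same order gives a stationary solution on the infinite horizon. The absolute constants have not been optimized, and neither uniqueness nor sharpness is claimed on the infinite horizon.

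## Appendixes

*Proof of Lemma 1.* For any gains, define $X,Y$ by the linear equations (2). Itô's formula gives (5) and (6), with the squares read as the quadratic forms of $\Sigma_2$ and $\Sigma_1$, and with the respective additional terms

$$
2\langle u-K_2x,(K_2+\mathcal G_2(Y))x\rangle,\qquad2\langle v-K_1x,(\gamma^2K_1-\mathcal G_1(X))x\rangle .
$$

Also, when $\xi=0$ and $u=K_2x$, the map $v\mapsto v-K_1x$ is a bounded bijection with bounded inverse.

Under (3) and (4), the additional terms vanish. This gives both minimizing properties, and (6) gives $\|\mathcal L_{K_2}\|<\gamma$. Adding (5) and (6) gives the formula for $H$, hence $X\le Y$. Taking $v=0$ in (6) gives $J_0\le X$.

Conversely, suppose the gains solve the problem. The first variations vanish, so both matrices in the additional terms annihilate every closed-loop trajectory. Evaluating at the initial time gives (3), at $t=0$ by continuity. Since $Y\ge0$, we have $\Sigma_2>0$. Strict attenuation and the bijection above make the form of $\Sigma_1$ coercive, so $\Sigma_1>0$. $\blacksquare$

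*Proof of Lemma 2.* Condition (4) is immediate. A vector $(u,v)$ in the kernel of (3) satisfies

$$
(I+\Pi_{22}(Y))u=-\Pi_{21}(Y)v,\qquad v=\Pi_{11}(X)v+\Pi_{12}(X)u .
$$

By Cauchy–Schwarz, the first equation gives $u'\Pi_{22}(Y)u\le v'\Pi_{11}(Y)v$. The second then gives $|v|^2\le3v'\Pi_{11}(Y)v\le\frac34|v|^2$. So $v=0$ and $u=0$. $\blacksquare$

*Proof of Lemma 3.* Drop the index $i$ and write $V_+=V_{i+1}$. Since $\Phi$ is a contraction, adding $\epsilon I$ to both $V^2$ and $V_+^2$ preserves (7). By a limiting argument we may assume that all eigenvalues and $\omega$ are positive.

For $s>0$ put $V_s=s^2V^2(s^2+V^2)^{-1}$, and define $V_{+,s}$ likewise. Then

$$
\langle V_sx,x\rangle=\min_{a+b=x}\bigl(|Va|^2+s^2|b|^2\bigr),\qquad V=\frac2\pi\int_0^\infty V_s\frac{ds}{s^2}.
$$

The minimum is attained at $a_s=s^2(s^2+V^2)^{-1}x$. Split $\Phi x+\lambda\beta$ into $\Phi a_s$ and the remainder. By (7),

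$$
\langle V_{+,s}(\Phi x+\lambda\beta),\Phi x+\lambda\beta\rangle\le\langle V_sx,x\rangle-|La_s|^2+s^2\lambda^2\omega^2 .
$$

Discarding $\lambda^2\langle V_{+,s}\beta,\beta\rangle$ and optimizing in $\lambda$ gives

$$
\langle V_{+,s}\Phi x,\Phi x\rangle+|La_s|^2+\frac{\langle V_{+,s}\Phi x,\beta\rangle^2}{s^2\omega^2}\le\langle V_sx,x\rangle .
$$

Let $V=\sum\sigma_jE_j$ and $V_+=\sum\tau_jE_j^+$ be the spectral decompositions. Put $f_j=LE_jx$ and $g_j=\tau_j\langle E_j^+\Phi x,\beta\rangle$. Integration against $2\,ds/(\pi s^2)$ yields

$$
\langle V_+\Phi x,\Phi x\rangle+\sum_{j,k}\frac{\langle f_j,f_k\rangle}{\sigma_j+\sigma_k}+\frac1{\omega^2}\sum_{j,k}\frac{g_jg_k}{\tau_j+\tau_k}\le\langle Vx,x\rangle .
$$

Define numbers $c_k$ by

$$
\prod_k\frac{\zeta-\sigma_k}{\zeta+\sigma_k}=1-\sum_k\frac{c_k}{\zeta+\sigma_k}.
$$

Then $\sum_kc_k/(\sigma_j+\sigma_k)=1$ for all $j$, and $\sum c_k=2\sum\sigma_k\le2\mu$. Apply Cauchy–Schwarz for the positive matrix $(1/(\sigma_j+\sigma_k))$. The first double sum is at least $|\sum f_j|^2/(2\mu)=|Lx|^2/(2\mu)$. In the same way, the second is at least $g^2/(2\mu)$, where $g=\langle V_+\Phi x,\beta\rangle$.

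Finally, $2g\le g^2/(2\mu\omega^2)+2\mu\omega^2$ and $\langle V_+\beta,\beta\rangle\le h\omega^2$. This proves (8), and summation proves the last assertion. $\blacksquare$

*Proof of Lemma 4.* There is $\kappa$ with $\frac d{dt}\mathbb E|x|^2\le\kappa\,\mathbb E(|x|^2+|w|^2)$. Hence, for each $h>1$ and small $\epsilon>0$,

$$
Y_h=h^{-2}(Y+\epsilon e^{-\kappa t}I)
$$

is a positive definite storage function. Give $\mathcal X_t$ the inner product $Y_h(t)$, and put $V(t)=(Y_h(t)^{-1}H_{t,b})^{1/2}$. This operator has at most $m$ eigenvalues, all at most $h$.

Apply Lemma 3 on a partition $(t_i)$ of $[t,s]$. Here $\Phi_i$ and $L_i$ are the free transition and output maps, $\beta_i$ is the forced response, and $\omega_i=\|w\|_{[t_i,t_{i+1}]}$. On each piece, the output differs from $L_ix_i$ by at most $N(t_i,t_{i+1})\omega_i$. Letting the mesh tend to zero gives, for $\hat V=Y_hV\in\mathbb D$,

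$$
\hat V(s)[x(s)]+\frac{\|Lx\|^2_{[t,s]}}{2mh}\le\hat V(t)[x(t)]+(2m+1)h\|w\|^2_{[t,s]} .
$$

Let $h\downarrow1$ to bound $N$. For (10), take $h^2=4/3$ and $\tilde Y=\frac12\bigl(Y_h+\hat V/((2m+1)h)\bigr)$. $\blacksquare$

*Proof of Lemma 5.* Throughout, $\eta$ is small and $m\le\eta^{-2}$. Suppose the conclusion fails. Decreasing $b$, we may assume $N(a,b)=\eta^{-1/4}$. Then $H_{t,b}\le Y(t)$, and Lemma 4 supplies $\tilde Y$.

Norms and orthogonality at time $t$ now refer to $\tilde Y(t)$. The *singular values* of a Gramian are the square roots of its matrix eigenvalues relative to $\tilde Y(t)$, counted with multiplicity. By (11), those of $H_{t,s}$ are at most $2\eta(1+N(t,s))$.

Put $d=\lfloor1/(100\eta)\rfloor$. We prove the following for all $l\ge0$ with $8^l\le\eta^{-1/4}$.

> $(\mathrm P_l)$ Every interval with $N\ge8^l$ contains a subinterval whose Gramian has at least $ld$ singular values $\ge\eta^{3l}$.

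The largest such $l$ gives $m\ge ld\ge10^{-3}\eta^{-1}\log(1/\eta)$, a contradiction for small $c_0$.

The statement $(\mathrm P_0)$ is trivial. Assume $(\mathrm P_l)$, and suppose that $(\mathrm P_{l+1})$ fails on $[t,s]$. Put

$$
\Lambda=8^l,\qquad\vartheta=\eta^{3l},\qquad h=18\eta\Lambda\le1 .
$$

Decreasing $s$, assume $N(t,s)=8\Lambda$. All singular values within $[t,s]$ are then at most $h$.

*Step 1: sampling times.* Cut $[t,s]$, from left to right, into intervals $I_1,\dots,I_k$ with $N=2\Lambda$ and a remainder with $N<2\Lambda$. Cut each $I_i$ similarly into $\ell=\ell_i$ intervals with $N=\Lambda$ and a remainder. Repeated halving and (9) give

$$
2\Lambda\le\Lambda+h\lceil\log_2(\ell+1)\rceil ,
$$

so $\ell\ge2^{1/(20\eta)}$.

Each of these $\ell$ intervals contains a subinterval supplied by $(\mathrm P_l)$. View the free output energies on these subintervals as forms $Q_1,\dots,Q_\ell\in\mathbb D$ in the state at the left end of $I_i$. Their sum is at most the Gramian $Q$ of $I_i$. Thus $\sum\operatorname{tr}(Q^\dagger Q_j)\le m$, where $Q^\dagger$ is the pseudoinverse, and some $Q_j\le(m/\ell)Q$. Call the corresponding subinterval $[t_i,s_i]$.

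Let $R_i$ be an orthogonal block projection of rank $ld$ onto eigenvectors of $H_{t_i,s_i}$ with singular values at least $\vartheta$. Put $R_i^\perp=I-R_i$. Set $t_0=t$, $t_{k+1}=s$ and $R_0=R_{k+1}=I$. Let $\Phi_i,L_i$ be the free transition and output maps on $[t_i,t_{i+1}]$.

For $1\le i\le k$ we have $s_i\le t_{i+1}$ and $I_i\subset[t_{i-1},t_{i+1}]$. Therefore

$$
\vartheta|R_i\xi|\le|L_i\xi|,\qquad|R_i\Phi_{i-1}\xi|\le\delta\bigl(|L_{i-1}\xi|+|L_i\Phi_{i-1}\xi|\bigr),\tag{16}
$$

where $\delta=\vartheta^{-1}\sqrt m\,2^{-1/(40\eta)}$. Since $\log(1/\vartheta)=O(\log^2(1/\eta))$, we have $\delta\le\vartheta/(128m^2)$.

Below, $\|\cdot\|_2$ is the $\ell^2$ norm over indices $i\le k$, and $Ly=(L_iy_i)$.

*Step 2: impulses in the ranges of the $R_i$.* Let $y_0=0$ and $y_i=\Phi_{i-1}y_{i-1}+e_i$, where $R_ie_i=e_i$. For any $\xi$ and $\lambda$, put $\zeta=\xi+\lambda e_i$. By (10) and (16),

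$$
|\Phi_i\zeta|^2\le|\xi|^2+2|R_i\zeta|\,|\lambda e_i|-\Bigl(\frac{\vartheta}{4m}\Bigr)^2|R_i\zeta|^2\le|\xi|^2+\lambda^2\Bigl(\frac{4m}{\vartheta}\Bigr)^2|e_i|^2 .
$$

Apply Lemma 3 to the sequence $y_i-e_i$, with $\beta_i=\Phi_ie_i$, the Gramians $H_{t_i,s}$ and $\mu=m$. Since $|L_ie_i|\le|e_i|$, this gives

$$
\|Ly\|_2\le\frac{16m^2}{\vartheta}\|e\|_2\le\frac{\|e\|_2}{8\delta}.\tag{17}
$$

*Step 3: the projected system.* Start at $y_i$ in the range of $R_i^\perp$, and let $y_{j+1}=R_{j+1}^\perp\Phi_jy_j$ for $j\ge i$. This is a free trajectory plus the response to the impulses $e_{j+1}=-R_{j+1}\Phi_jy_j$.

By (16), $\|e\|_2\le\delta(2\|Ly\|_2+\|e\|_2)$, so $\|e\|_2\le4\delta\|Ly\|_2$. Then (17) gives

$$
\|Ly\|_2^2\le4H_{t_i,s}[y_i].
$$

The left side is the Gramian of the projected system. It is given by a block matrix on the range of $R_i^\perp$, which has dimension $m-ld$ in $\mathbb R^m$ for $1\le i\le k$.

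Because $(\mathrm P_{l+1})$ fails, $\xi'H_{t_i,s}\xi\le\eta^6\vartheta^2|\xi|^2$ on a subspace of $\mathbb R^m$ of dimension at least $m-(l+1)d$. On this subspace (16) gives $|R_i\xi|\le\eta^3|\xi|$. Hence $\zeta=R_i^\perp\xi$ satisfies

$$
|\zeta|\ge|\xi|/2,\qquad(\zeta'H_{t_i,s}\zeta)^{1/2}\le2\eta^3|\xi|\le4\eta^3|\zeta| .
$$

By the min–max principle, all but $d$ singular values of the projected Gramian are at most $8\eta^3$. All of them are at most $2h$. Their sum is therefore at most $2dh+8m\eta^3\le3dh$.

*Step 4: the contradiction.* Take $x(t)=0$ and $\|w\|_{[t,s]}=1$. Put $x_i=x(t_i)$ and $\omega_i=\|w\|_{[t_i,t_{i+1}]}$. Then $x_{i+1}=\Phi_ix_i+\beta_i$ with $|\beta_i|\le\omega_i$. Lemma 3 gives $\|Lx\|_2\le3m$. So (16) shows that $r_i=R_ix_i$ satisfies

$$
\|r\|_2\le1+\delta(6m+1)\le2 .
$$

The sequence $R_i^\perp x_i$ follows the projected system with forcing $R_{i+1}^\perp(\Phi_ir_i+\beta_i)$. For $\xi$ in the range of $R_i^\perp$, (10) and orthogonality give

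$$
\bigl|R_{i+1}^\perp\bigl(\Phi_i(\xi+\lambda r_i)+\lambda\beta_i\bigr)\bigr|^2\le|\xi|^2+\lambda^2(|r_i|^2+\omega_i^2).
$$

Lemma 3, applied with the Gramians of Step 3, now yields

$$
\|Lx\|_2\le(6dh+2h)\sqrt5+h\|r\|_2\le20dh .
$$

Each $[t_i,t_{i+1}]$ lies within two adjacent pieces of the first partition. So $N(t_i,t_{i+1})\le2\Lambda+h\le3\Lambda$ by (9). Adding the forced outputs on these intervals,

$$
8\Lambda=N(t,s)\le3\Lambda+20dh\le6.6\Lambda .
$$

This contradiction proves $(\mathrm P_{l+1})$. $\blacksquare$

*Proof of Lemma 7.* We use Tikhonov's theorem [13, Ch. 1] in the following form. Consider a smooth system $\dot\xi=F(\xi,\zeta,\mu)$, $\mu\dot\zeta=\hat F(\xi,\zeta,\mu)$. Assume that:

- $\zeta_0(\xi)$ is a smooth root of $\hat F(\xi,\cdot,0)$ with Hurwitz Jacobian;
- this root attracts $\zeta(0)$ when $\xi$ is frozen at $\xi(0)$;
- the reduced equation $\dot\xi=F(\xi,\zeta_0(\xi),0)$ is solvable on $[0,r_0]$.

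Then the full system is solvable on $[0,r_0]$ for small $\mu>0$, and $\xi$ converges uniformly to the reduced solution.

Put $\bar B=BO$. For each $S\in\{X,Y\}$, write the enlarged matrix and the enlarged gain as

$$
\begin{pmatrix}s_S&\lambda^{-1/2}g_S\\\lambda^{-1/2}g_S'&\bar S\end{pmatrix},\qquad[\sqrt\lambda\,\hat k\ \ \bar K].
$$

Put $\alpha=a+b'\hat k$ and $F_S=\Theta_S\bar K+\bar B'\bar S$. The equations are polynomial in $1/\lambda$. Dropping the subscript $S$ and the terms of order $1/\lambda$ on the right, they are

$$
\begin{aligned}
\lambda^{-1}\dot s&=2\alpha s+\hat k'\Theta\hat k,&0&=U'(\Theta\hat k+bs),\\
\lambda^{-1}\dot g&=\alpha g+\hat k'F+sb'\bar K,&0&=U'(F+bg),
\end{aligned}
$$

$$
\dot{\bar S}=(A+\bar B\bar K)'\bar S+\bar S(A+\bar B\bar K)+\bar K'\Theta\bar K+\bar K'bg+g'b'\bar K .
$$

By (15), the fast equations have the rest point

$$
s_Y=1,\qquad s_X=1-\sigma^2,\qquad\hat k=k,\qquad\alpha=-\tfrac12,\qquad g=2k'F+2sb'\bar K .
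$$

The equations for $(s_X,s_Y)$ are closed, and those for $(g_X,g_Y)$ are linear. Since $U_Y'b=-f$, their coefficients depend only on $(a,b,f,q)$, apart from forcing terms containing $\bar S$.

At $(a,b_2,b_1)=(\frac12,-f,0)$ and $s_X=s_Y=1$, the Jacobian is block triangular, with diagonal blocks $-I$ for $s$ and $-I/2$ for $g$. Admissible parameters lie within $O(\delta_0)$ of these, and $(f,q)$ ranges over a compact set. For a small absolute $\delta_0$, the linear equations for $g$ therefore have a unique rest point, and the full rest point is exponentially stable and attracts $s_X=s_Y=1$, $g=0$.

It remains to identify the reduced equation. Put $\Omega=I+2kb'$ and $K^+=\Omega\bar K$. At the rest point $s=k'\Theta k$, and substitution of $g$ gives

$$
\dot{\bar S}=(A+\bar BK^+)'\bar S+\bar S(A+\bar BK^+)+K^{+\prime}\Theta K^+,
$$

$$
(\Omega U)'(\Theta K^++\bar B'\bar S)=U'(F+bg)+2U'(\Theta k+bs)b'\bar K=0 .
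$$

Moreover $\Omega U=(I-2kk'\Theta/s)U$. Using $\cosh\rho=\frac{1+\sigma^2}{1-\sigma^2}$ and $\sinh\rho=\frac{2\sigma}{1-\sigma^2}$, we obtain

$$
O\Omega U_Y=\binom{I}{(p^+)'},\qquad O\Omega U_X=\frac{y_0^+}{y_0}\binom{q^+}{1}.
$$

The matrix $O$ is symmetric and orthogonal, and it commutes with both $\Theta_S$. So the reduced system is $\mathcal R(p^+,q^+)$ with data $(A,B)$ and gain $OK^+$. $\blacksquare$

*Proof of Lemma 8.* Put $\ell=1/10$. First move $y$ along the axis from $0$ to $(-2\ell,0)$. In each round $j=0,1,\dots$, traverse the two rectangles

$$
(-2\ell,0)\to(-\ell,0)\to(-\ell,\pm\ell)\to(-2\ell,\pm\ell)\to(-2\ell,0).
$$

Divide each edge into $k_j$ moves of equal size. The initial segment counts as an edge of round $0$.

An edge has total size $\rho=\int|dy|/y_0$, which is at most its length. It shifts $p$ in its own direction by $\phi_j(\rho)=2k_j\tanh(\rho/(2k_j))$. The derivative of $\phi_j$ lies in $[\frac12,1]$ on $[0,2\ell]$.

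Let $\rho_1>\rho_2$ be the sizes of the horizontal edges at heights $0$ and $\pm\ell$. Then $\Delta=\rho_1-\rho_2$ is a positive absolute constant. In one round the vertical shifts cancel by symmetry, and the horizontal shifts total

$$
2\bigl(\phi_j(\rho_1)-\phi_j(\rho_2)\bigr)\in[\Delta,2\Delta].
$$

During round $j$, the point $p$ is thus within distance $1$ of some $(\pi_j,0)$ with $j\Delta\le\pi_j\le2j\Delta$. Also $|q|\le1/4$ throughout, and the first coordinate of $q$ is at most $-1/20$ when $j\ge1$. Hence

$$
1-p'q\ge\tfrac34+j\Delta/20,\qquad|p|\le1+2j\Delta .
$$

By (15), $|b_1|=O(\sigma/(1+j))$ and $|b_1|(1+|p|)=O(\sigma)$, while $\sigma\le\ell/k_j$. All moves are therefore $\varepsilon$-admissible if

$$
k_j=\Bigl\lceil C_1\Bigl(1+\frac1{\varepsilon(1+j)}\Bigr)\Bigr\rceil
$$

with a large absolute $C_1$. After $\lceil3/(\Delta\varepsilon)\rceil$ rounds, $|p|\ge2/\varepsilon$. The number of moves is at most $9\sum k_j=O(\varepsilon^{-1}\log(1/\varepsilon))$. $\blacksquare$

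## References

[1] H. Han, S. Ji, and W. Zhang, "Finite horizon stochastic $H_2/H_\infty$ control for continuous-time mean-field systems with Poisson jumps," arXiv:2512.01000, 2025.

[2] D. J. N. Limebeer, B. D. O. Anderson, and B. Hendel, "A Nash game approach to mixed $H_2/H_\infty$ control," *IEEE Trans. Autom. Control*, vol. 39, pp. 69–82, 1994.

[3] B.-S. Chen and W. Zhang, "Stochastic $H_2/H_\infty$ control with state-dependent noise," *IEEE Trans. Autom. Control*, vol. 49, pp. 45–57, 2004.

[4] M. Wang, Q. Meng, Y. Shen, and P. Shi, "Stochastic $H_2/H_\infty$ control for mean-field stochastic differential systems with $(x,u,v)$-dependent noise," *J. Optim. Theory Appl.*, vol. 197, pp. 1024–1060, 2023.

[5] G. P. Papavassilopoulos, J. V. Medanic, and J. B. Cruz, Jr., "On the existence of Nash strategies and solutions to coupled Riccati equations in linear-quadratic games," *J. Optim. Theory Appl.*, vol. 28, pp. 49–76, 1979.

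[6] G. Freiling, G. Jank, and H. Abou-Kandil, "On global existence of solutions to coupled matrix Riccati equations in closed-loop Nash games," *IEEE Trans. Autom. Control*, vol. 41, pp. 264–269, 1996.

[7] M. Shen, W. Zhang, Q. Meng, and M. Tang, "A Riccati approach to mixed $H_2/H_\infty$ closed-loop games for infinite-dimensional stochastic systems," arXiv:2610.00756, 2026.

[8] H. Han and S. Ji, "Reinforcement learning for finite-horizon stochastic $H_\infty$ control of linear mean-field systems," arXiv:2612.38210, 2026.

[9] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, pp. 1115–1193, 1984.

[10] H. Sandberg and A. Rantzer, "Balanced truncation of linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 49, pp. 217–229, 2004.

[11] P. Benner, T. Damm, and Y. R. Rodriguez Cruz, "Dual pairs of generalized Lyapunov inequalities and balanced truncation of stochastic linear systems," *IEEE Trans. Autom. Control*, vol. 62, pp. 782–791, 2017.

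[12] F. Kubo and T. Ando, "Means of positive linear operators," *Math. Ann.*, vol. 246, pp. 205–224, 1980.

[13] P. V. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.
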